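\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\K{\mathbb{K}}
\def\R{\mathbb{R}}
\def\view{\mathsf{View}}
\def\dist{\operatorname{dist}}

\title{Revealing Only the Minimizer: Local Masking and Optimal Latency in Distributed Optimization with an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed optimization protocol that reveals nothing about the agents' cost functions except the minimizer. As in function sharing, a local obfuscation phase is followed by an arbitrary non-private solver. The local phase takes two rounds between neighbors. The costs range over arbitrary finite classes, a passive adversary corrupts at most $t<n/2$ of the $n$ agents, and the network is $(t+1)$-connected. Under these assumptions privacy is perfect and the answer is exact. One local round suffices, with arbitrarily small statistical error, if and only if every agent has at least $2t$ neighbors. We also determine the total latency of privacy when message length is unrestricted. On a network of diameter $D>t$, the optimal number of rounds is $D$ or $D+1$, according to an explicit connectivity test. If the network is also bipartite, it is $D$, the non-private optimum. For any diameter, $D+2$ rounds suffice, and some networks need that many whenever $t>D\geq2$. The protocols apply to every function on a finite domain.
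\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, $n$ agents on a peer-to-peer network hold private costs $h_1,\ldots,h_n$, defined on a compact set $\X\subset\R^m$. By exchanging messages with their neighbors, they seek a point
\begin{equation}
x^*(h)\in\underset{x\in\X}{\arg\min}\ \sum_{i=1}^n h_i(x). \label{eq:opt}
\end{equation}
Some agents may be corrupted by a \emph{passive} adversary. They obey the protocol, but pool what they see in order to learn about the other costs.

The Function Sharing (\textsf{FS}) protocol~\cite{gade,gupta} separates privacy from optimization. Neighbors first exchange random masks that sum to zero. The network then runs a non-private solver, such as distributed gradient descent (\textsf{DGD})~\cite{nedic}, on the masked costs. No secret is routed across the network, and the solver may expose everything it handles. Gupta, Gade, Chopra and Vaidya~\cite{gupta} proved that on a $(t+1)$-connected network, \textsf{FS} statistically hides the polynomial coefficients of the honest costs from $t$ agents, \emph{apart from their sum}. They identify the ideal as \emph{perfect} privacy, where nothing but $x^*$ is revealed, and set it aside as difficult. We ask whether local obfuscation can attain this ideal, and how many rounds it costs.

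Differentially private methods protect entire costs but perturb the solution~\cite{nozari}. Secure multiparty computation attains perfect privacy for finite inputs when a majority is honest~\cite{bgw}. On a complete network it needs only two rounds, by a theorem of Applebaum, Brakerski and Tsabary~\cite{abt}. On an incomplete network, the standard approach emulates each private channel by disjoint paths~\cite{ddwy}, so that even a two-round protocol sends secrets across the network twice. Parter and Yogev~\cite{py} give a compiler for bandwidth-limited networks against one corrupted agent, with a multiplicative overhead in rounds. Halevi et al.~\cite{patterns} treat general interaction patterns, using correlated randomness from a trusted setup.

Closest to the architecture of \textsf{FS} are additive randomized encodings~\cite{are}, where the sum of locally encoded inputs reveals only the value of a function. Bitansky et al.~\cite{shuffle} showed that every finite function has such an encoding with statistical error. This protects the inputs from an outside observer. A corrupted participant, however, can replace its own summand and evaluate the function again. This is the \emph{residual function} attack~\cite{hlp}. In optimization, repeating it with different affine terms traces out the gradient of the aggregate honest cost. Thus the inputs must be made impossible to replace before the solver starts, even though the honest neighbors of an agent may be joined to each other only by long paths.

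\vspace{0.3em}
\noindent\textbf{\emph{Summary of Contributions:}} Suppose that the costs range over finite classes, that $n>2t$, and that the network is $(t+1)$-connected with diameter $D$. The last two conditions are necessary for any protocol that handles all such classes.
\begin{itemize}
\item Two rounds between neighbors, followed by any non-private solver, give the exact minimizer with perfect privacy (Theorem~\ref{thm:main}). Only the first round needs private links, and it does not involve the costs. No agent needs to know the topology beyond its neighbors.
\item We find the least number of local rounds on every such network, allowing arbitrarily small statistical error. It is one if the minimum degree is at least $2t$, and two otherwise (Theorem~\ref{thm:local}).
\item We find the least total number of rounds on every such network with $D>t$. It is $D$ or $D+1$, and on bipartite networks privacy costs no rounds at all. The worst case over networks of diameter $D\geq2$ is exactly $D+1$ for $t\leq D$ and $D+2$ for $t>D$ (Theorem~\ref{thm:total}).
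\end{itemize}
These results concern rounds. Messages have polynomial length when the solution map has polynomial-size Boolean formulas, but can be exponentially long in general. Compact infinite classes with unique minimizers are covered with arbitrarily small error and leakage (Section~\ref{sec:ext}).

The construction uses the reduction to quadratic maps of~\cite{abt}, polynomial secret sharing~\cite{shamir,bgw}, and zero-sum masks~\cite{chaum,fy,gupta}. Preparing replies to messages that have not yet arrived is an idea from round-collapsing compilers~\cite{gs,acgj}. Erasing the unwanted replies is related to one-sided additive encodings~\cite{beg} and one-or-nothing secret sharing~\cite{dmrsy}. The step added here is that, under zero-sum masks, one honest agent who hears a message can erase the unwanted replies of the \emph{whole network}.

\section{Problem Setup}

The network is a connected undirected graph $\G=(\V,\E)$ with $\V=\{1,\ldots,n\}$ and $n\geq3$. Agent $i$ knows $n$, its own index, and its neighbor set $\N_i$. In each of finitely many synchronous rounds, an agent may send a finite string privately to each neighbor. The agents have independent random coins and no other setup.

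Each cost $h_i$ belongs to a public finite class $\F_i$, for example all costs with a description of a given bit length. Ties in~\eqref{eq:opt} are broken by a fixed public rule. Our protocols use no property of the map $h\mapsto x^*(h)$, so it may be replaced by any function on $\prod_i\F_i$.

Let $\C$ be the set of corrupted agents and let $\H=\V\setminus\C$. The \emph{view} of $\C$ consists of its costs, its coins and the messages it receives. We write $\view_\C(h)$ for its distribution. Distances between distributions are in total variation.

\begin{definition}\label{def:priv}
A protocol is $(\C,\epsilon)$-private if $\view_\C(h)$ and $\view_\C(h')$ are within distance $\epsilon$ whenever
\[
h_i=h_i'\ \ \forall i\in\C,\qquad x^*(h)=x^*(h').
\]
For $t\geq1$, it is a $(t,\epsilon)$-solution if it is $(\C,\epsilon)$-private for all $|\C|\leq t$, and on every input each agent outputs $x^*(h)$ with probability at least $1-\epsilon$.
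\end{definition}

The case $\epsilon=0$ is the perfect privacy described in~\cite{gupta}: the two views have zero KL-divergence, even if the aggregate costs differ.

\begin{definition}\label{def:two}
A two-phase protocol with $r$ local rounds runs for $r$ rounds, after which every agent publishes one string. All published strings are added to every agent's view, and each agent computes its output from its view.
\end{definition}

Publication models the worst case of a non-private solver, as in the analysis of~\cite{gupta}. The \textsf{FS} protocol has this form with $r=1$.

All our lower bounds use one strongly convex \emph{test problem}, in which only affine terms are private:
\begin{equation}
\X=[0,1],\quad h_i(x)=\frac{(x+1)^2}{2n}-\theta_i x,\quad \theta_i\in\{0,1\}. \label{eq:test}
\end{equation}
Its minimizer is $1$ if $\sum_i\theta_i\geq2$, and $0$ otherwise.

\section{Proposed Protocol and Privacy Guarantee}

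We start from the following result on multiparty randomized encodings of effective degree two.

\begin{fact}[\cite{abt}]\label{fact:abt}
Let $f$ be a function on a finite product $\prod_{i=1}^n\F_i$. There are local maps $y_i=y_i(h_i,\rho_i)$ to bit vectors, using independent coins $\rho_i$, and a polynomial map $Q$ of degree at most two over $\mathbb{F}_2$, with the following properties for $y=(y_1,\ldots,y_n)$.
\begin{enumerate}
\item Every agent $i$ can recover $f(h)$ from $Q(y)$, $h_i$ and $\rho_i$.
\item If $|\C|<n/2$, the joint distribution of $(\rho_i)_{i\in\C}$ and $Q(y)$ depends on $h$ only through $(h_i)_{i\in\C}$ and $f(h)$.
\end{enumerate}
The size of the encoding is polynomial in $n$ and the formula size of $f$.
\end{fact}

We apply this to $f=x^*$, so it remains to reveal $Q(y)$ and nothing else. Fix a finite field $\K$ of characteristic two with $n<|\K|\leq2n$, and regard $Q$ as a polynomial map $\K^p\to\K^q$. Each agent owns one block of coordinates of $\K^p$. We pad $y_i$ with zeros outside this block, so that $y=\sum_i y_i$. Let $\tau=\lfloor(n-1)/2\rfloor$. Fix distinct nonzero points $a_1,\ldots,a_n\in\K$, and interpolation weights $\lambda_w$ such that $\sum_w\lambda_w\psi(a_w)=\psi(0)$ for every polynomial $\psi$ of degree less than $n$.

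\emph{Masks.} To generate zero-sum masks in a finite abelian group, each agent $i$ sends an independent uniform element $r_{ij}$ to every $j\in\N_i$ and sets
\begin{equation}
u_i=\sum_{j\in\N_i}(r_{ij}-r_{ji}). \label{eq:mask}
\end{equation}

\emph{Announcements.} Agent $i$ draws a uniform key $k_i\in\K^p$. It also draws a uniform polynomial $\phi_i$ of degree at most $\tau$, with coefficients in its own block and $\phi_i(0)=y_i$. Using a mask $u_i\in(\K^p)^n$, it forms the announcement $M_i=(M_{i,w})_{w\in\V}$, where
\begin{equation}
M_{i,w}=\phi_i(a_w)+u_{i,w}-\mathbf{1}[w=i]\,k_i. \label{eq:ann}
\end{equation}
Let $M=(M_1,\ldots,M_n)$ and $\phi=\sum_i\phi_i$. For an array $Z$ of the same shape as $M$, put $P_w(Z)=\sum_i Z_{i,w}$. The masks cancel, so
\begin{equation}
P_w(M)+k_w=\phi(a_w). \label{eq:share}
\end{equation}
Thus $P_w(M)$ is a share of $y$, encrypted under the key of agent $w$. Agent $w$ will process this share without waiting to receive it.

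\emph{Tables.} Fix a basis of $\K$ over $\mathbb{F}_2$, and let $(Z^b)_{b\in I}$ be the bits of $Z$. Because $Q$ is quadratic, the function
\[
g_i(Z)=\lambda_i\big[Q(P_i(Z)+k_i)-Q(P_i(Z))\big]
\]
is affine in $Z$. Hence $g_i(Z)=g_i(0)+\sum_{b\in I}Z^b c_{i,b}$, with coefficients in $\K^q$ known to agent $i$. The agent draws $(s_{i,b})_{b\in I}$ uniformly subject to $\sum_b s_{i,b}=g_i(0)$, and sets
\begin{equation}
L_i(b,\beta)=s_{i,b}+\beta\,c_{i,b},\qquad b\in I,\ \beta\in\{0,1\}. \label{eq:table}
\end{equation}
We call the entries $(b,M^b)$ \emph{selected}. They sum to $g_i(M)$.

\emph{Witnessing.} An agent $i$ that knows $M_j$ \emph{witnesses} it as follows. For every bit $b$ of $M_j$, it overwrites the unselected entry $L_i(b,1-M^b)$ with a fresh uniform element of $\K^q$.

\begin{algorithm}[t]
\caption{Witnessed Function Sharing}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Agent $i$ holds $h_i\in\F_i$.
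\Statex \textbf{Output:} Every agent obtains $x^*(h)$.
\Statex \textbf{Phase 1:} \emph{Local obfuscation, at each agent $i$}
\State Round 1: generate two independent masks~\eqref{eq:mask}, $u_i$ for the announcement and $u_i'$ for the table.
\State Round 2: compute $y_i$, and send the announcement $M_i$ of~\eqref{eq:ann} to all neighbors.
\State Form the table~\eqref{eq:table} and witness $M_j$ for all $j\in\N_i\cup\{i\}$. Set $\widetilde L_i=L_i+u_i'$.
\Statex \textbf{Phase 2:} \emph{Non-private optimization}
\State Run any solver on the effective costs~\eqref{eq:eff} to obtain $M$ and $L=\sum_i\widetilde L_i$.
\State Compute $Q(y)$ by~\eqref{eq:dec}, and recover $x^*(h)$ by Fact~\ref{fact:abt}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} assembles these steps. Let $e_i$ be the $0$--$1$ vector that holds the bits of $M_i$ in a slot reserved for agent $i$, the bits of $\widetilde L_i$ in a common slot, and zeros elsewhere. The \emph{effective cost} of agent $i$ is the convex quadratic
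\begin{equation}
\widetilde h_i(z)=\tfrac12\|z-e_i\|^2 \label{eq:eff}
\end{equation}
in an auxiliary real vector $z$. The sum of these costs is minimized at $\frac1n\sum_i e_i$. Once a solver is within less than $1/(2n)$ of this point in every coordinate, rounding gives $\sum_i e_i$ exactly. Reducing modulo two gives $M$ and $L=\sum_i\widetilde L_i=\sum_i L_i$.

Witnessing never changes a selected entry. By~\eqref{eq:share}, and since $Q\circ\phi$ has degree at most $2\tau<n$,
\begin{multline}
\sum_{w}\lambda_wQ(P_w(M))+\sum_{b\in I}L(b,M^b)\\
=\sum_w\lambda_wQ(\phi(a_w))=Q(y). \label{eq:dec}
\end{multline}
Therefore every agent obtains the exact minimizer.

\subsection{Privacy Guarantee}

\begin{theorem}\label{thm:main}
Let the cost classes be finite. Suppose that $|\C|<n/2$, that $\C$ is not a vertex cut of $\G$, and that every agent in $\C$ has an honest neighbor. Then Algorithm~\ref{alg} is $(\C,0)$-private. This remains true if all announcements and all effective costs are given to the adversary.
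\end{theorem}

In a $(t+1)$-connected graph, every agent has more than $t$ neighbors and no $t$ agents form a cut. This gives the following.

\begin{corollary}\label{cor:main}
If the cost classes are finite, $n>2t$, and $\G$ is $(t+1)$-connected, then Algorithm~\ref{alg} is a $(t,0)$-solution with two local rounds.
\end{corollary}

\subsection{Optimal Number of Rounds}

The next theorem settles the number of local rounds on every network. Part (a) is the classical obstruction (see~\cite{bgw,ck,beimel}), included for completeness. The additional protocols in this subsection use knowledge of $\G$.

\begin{theorem}\label{thm:local}
Let $t\geq1$.
\begin{enumerate}
\item[(a)] If $n\leq2t$ or $\G$ is not $(t+1)$-connected, then problem~\eqref{eq:test} has no $(t,1/20)$-solution with any number of rounds.
\end{enumerate}
Now let $n>2t$ and let $\G$ be $(t+1)$-connected.
\begin{enumerate}
\item[(b)] If some agent has fewer than $2t$ neighbors, then every two-phase $(t,1/20)$-solution of~\eqref{eq:test} has at least two local rounds.
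\item[(c)] If all agents have at least $2t$ neighbors, then for all finite cost classes and every $\epsilon>0$ there is a two-phase $(t,\epsilon)$-solution with one local round. Problem~\eqref{eq:test} has no two-phase $(t,1/20)$-solution with zero local rounds.
\end{enumerate}
\end{theorem}

We next count all rounds, over arbitrary protocols. Even without privacy, problem~\eqref{eq:test} needs $D$ rounds, because every input can affect every output. For an agent $v$ and an integer $T\geq D$, let $\G_{v,T}$ be the graph obtained from $\G$ by deleting the edges whose endpoints are both at distance exactly $T$ from $v$. Note that $\G_{v,T}=\G$ when $T>D$.

\begin{theorem}\label{thm:total}
Let the cost classes be finite, let $n>2t$, and let $\G$ be $(t+1)$-connected with diameter $D$. Let $T\geq D$.
\begin{enumerate}
\item[(a)] There is a $(t,0)$-solution with $D+2$ rounds.
\item[(b)] If $T>t$ and every $\G_{v,T}$ is $(t+1)$-connected, there is a $(t,0)$-solution with $T$ rounds.
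\item[(c)] If some $\G_{v,T}$ is not $(t+1)$-connected, then~\eqref{eq:test} has no $(t,1/20)$-solution with $T$ rounds.
\item[(d)] For all $D\geq2$ and $t\geq1$, there is such a graph on which every $(t,1/20)$-solution of~\eqref{eq:test} needs at least $D+1$ rounds, and at least $D+2$ rounds if $t>D$.
\end{enumerate}
\end{theorem}

In a bipartite graph no edge joins two agents at the same distance from $v$. Taking $T=D$ and $T=D+1$ therefore yields the following.

\begin{corollary}\label{cor:total}
Under the assumptions of Theorem~\ref{thm:total}, let $D>t$. The least number of rounds in which all finite cost classes admit a $(t,0)$-solution is $D$ if every $\G_{v,D}$ is $(t+1)$-connected, and $D+1$ otherwise. In particular, it is $D$ if $\G$ is bipartite.
\end{corollary}

\subsection{Infinite Cost Classes and Larger Coalitions}\label{sec:ext}

\emph{Infinite classes.} Suppose that each $\F_i$ is a compact set of continuous functions in the supremum norm, and that every profile has a unique minimizer. An example is the class of all costs on a convex $\X$ with a given bound, Lipschitz constant and strong convexity constant. For any $\delta,\epsilon>0$, the protocols of Theorems~\ref{thm:main} and~\ref{thm:total} then achieve $(\C,\epsilon)$-privacy for the same coalitions, in the same rounds, with error at most $\delta$ in each coordinate.

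To see this, fix an integer $K\geq m/\epsilon$ and put $\Delta=\delta/2$. The map $x^*$ is continuous by the maximum theorem, hence uniformly continuous. Each agent replaces its cost by a nearest member of a finite net. The nets are chosen so that the new minimizer $\hat x$ is always within $\Delta/(2K)$ of $x^*$ in each coordinate. Agent $1$ appends a uniform $s\in\{0,\ldots,K-1\}$ to its input, and the agents compute the finite function
\[
\Delta\,\lfloor \hat x/\Delta+s/K\rfloor
\]
coordinatewise. Its error is at most $\delta$. If two profiles have the same exact minimizer, their values of $\hat x/\Delta$ differ by at most $1/K$ in each coordinate. Their outputs then differ for at most $m$ values of $s$. For every other $s$, the views are identically distributed when the profiles agree on $\C$. So the views are within distance $m/K\leq\epsilon$.

\emph{Larger coalitions.} Suppose that the private part of each cost is a polynomial with a bounded integer coefficient vector $\alpha_i$. Choose a modulus large enough to determine $\sum_i\alpha_i$. In round 1, generate a third mask $u_i''$ with this modulus, and use $\alpha_i+u_i''$ as the input from round 2 onward. The minimizer is a function of the sum of these inputs, so Theorem~\ref{thm:main} still applies, conditionally on the third masks. In addition, by Lemma~\ref{lem:mask} below, a coalition of \emph{any} size that is not a vertex cut learns nothing beyond $\sum_{i\in\H}\alpha_i$. The protection offered by \textsf{FS} is thus retained when the honest majority fails.

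\section{Proof of Theorem~\ref{thm:main}}

The first lemma is the standard property of zero-sum masks~\cite{chaum}.

\begin{lemma}\label{lem:mask}
Suppose that the honest agents induce a connected subgraph. Conditioned on the values $r_{ij}$ on all edges incident to $\C$, the masks $(u_i)_{i\in\H}$ are uniform subject to $\sum_{i\in\H}u_i=-\sum_{i\in\C}u_i$.
\end{lemma}

\begin{IEEEproof}
The differences $r_{ij}-r_{ji}$ on honest edges are independent and uniform. The incidence map sends them onto the zero-sum subgroup, as one sees by solving along a spanning tree. A surjective homomorphism of finite groups preserves uniformity. The remaining edges contribute a fixed translation.
\end{IEEEproof}

The proof only needs each difference to be uniform. It therefore also applies when one of $r_{ij},r_{ji}$ is fixed to zero.

We state the main lemma for any fixed assignment of witnesses to announcements, since Theorem~\ref{thm:total} will use a different one. Fix $y$. Let $R$ consist of the polynomials, keys and table coins of the agents in $\C$, together with the values $r_{ij}$, for both masks, on edges incident to $\C$.

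\begin{lemma}\label{lem:wit}
Suppose that $|\C|\leq\tau$, that the honest agents are connected by edges carrying masks, and that every announcement has an honest witness. Then the distribution of $(R,M,\widetilde L_1,\ldots,\widetilde L_n)$ depends on $y$ only through $(y_i)_{i\in\C}$ and $Q(y)$.
\end{lemma}

\begin{IEEEproof}
The distribution of $R$ depends only on $(y_i)_{i\in\C}$. We condition on $R$, which determines the corrupted announcements, and proceed in three parts.

\noindent\emph{Part I: Announcements.} Let $\phi_\H=\sum_{i\in\H}\phi_i$. By~\eqref{eq:ann},
\begin{equation}
\sum_{i\in\H}M_{i,w}=\phi_\H(a_w)-\sum_{i\in\C}u_{i,w}-\mathbf{1}[w\in\H]\,k_w. \label{eq:hsum}
\end{equation}
A uniform polynomial of degree at most $\tau$ with a prescribed constant term takes independent uniform values at any $\tau$ distinct nonzero points. Hence the vectors $\phi_\H(a_w)$, $w\in\C$, are independent and uniform on the honest blocks, and zero elsewhere. For $w\in\H$, the key $k_w$ makes~\eqref{eq:hsum} uniform and independent of the other sums. So the joint distribution of the sums~\eqref{eq:hsum} does not depend on the honest $y_i$.

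Given the honest polynomials and keys, Lemma~\ref{lem:mask} shows that $(M_i)_{i\in\H}$ is uniform among the arrays with these sums. Therefore the distribution of $(R,M)$ depends only on $(y_i)_{i\in\C}$.

\noindent\emph{Part II: Tables.} Condition further on all polynomials, all keys and all announcement masks. This fixes $M$ and every function $g_i$. Put
\[
L_\H=\sum_{i\in\H}L_i,\qquad \gamma=\sum_{i\in\H}g_i(M).
\]
By~\eqref{eq:table}, the selected entries of an honest $L_i$ are uniform subject to having sum $g_i(M)$. The selected entries of $L_\H$ are thus uniform subject to having sum $\gamma$.

Every unselected entry of $L_\H$ contains a fresh uniform summand from an honest witness, and this summand occurs in no other entry. The unselected entries are therefore uniform, mutually independent, and independent of the selected ones. In other words, $L_\H$ is uniform on
\begin{equation}
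\Big\{\Lambda:\ \sum_{b\in I}\Lambda(b,M^b)=\gamma\Big\}. \label{eq:flat}
\end{equation}

The unmasked tables do not involve the masks $u_i'$. By Lemma~\ref{lem:mask}, given these tables, $(\widetilde L_i)_{i\in\H}$ is uniform subject to having sum $L_\H-\sum_{i\in\C}u_i'$. The corrupted masked tables are functions of $(R,M)$. So the conditional distribution of all masked tables depends only on $R$, $M$ and $\gamma$.

\noindent\emph{Part III: The remaining value.} By~\eqref{eq:dec},
\[
\gamma=Q(y)-\sum_w\lambda_wQ(P_w(M))-\sum_{i\in\C}g_i(M).
\]
This is a function of $R$, $M$ and $Q(y)$. Together with Parts I and II, this proves the lemma.
\end{IEEEproof}

\vspace{0.4em}
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:main}.}} Each honest agent witnesses its own announcement, and each corrupted announcement is witnessed by an honest neighbor. So Lemma~\ref{lem:wit} applies. The effective costs are functions of $M$ and the masked tables, and the solver uses only these costs and fresh coins. The whole view can therefore be sampled from $(h_i,\rho_i)_{i\in\C}$ and $Q(y)$. By Fact~\ref{fact:abt}, the distribution of these data depends only on $(h_i)_{i\in\C}$ and $x^*(h)$. \hfill$\blacksquare$

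\section{Proof of Theorem~\ref{thm:local}}

We begin with two obstructions for the test problem~\eqref{eq:test}. The first is the usual partition argument, in the cut-and-paste form of~\cite{bjks}.

\begin{lemma}\label{lem:cut}
Consider a protocol for~\eqref{eq:test} that is $(\C,\epsilon)$-private for all $|\C|\leq t$, and in which some fixed agent $v$ errs with probability at most $\epsilon$. Let a partition of $\V$ into two parts separate agents $i$ and $j$. Suppose that all messages between the parts are seen by a set of at most $t$ agents not containing $i$, and also by such a set not containing $j$. Then $\epsilon>1/20$.
\end{lemma}

\begin{IEEEproof}
Set all inputs other than $\theta_i,\theta_j$ to zero. Let $\pi_{\theta_i\theta_j}$ be the joint distribution of the messages between the parts and the output of $v$. The two parts have independent coins, so $\pi_{\theta_i\theta_j}$ factors pointwise into a term depending on $\theta_i$ and a term depending on $\theta_j$. Hence $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$ pointwise.

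The inputs $00$, $01$ and $10$ all have minimizer $0$. By privacy and correctness, $\pi_{01}$ and $\pi_{10}$ are each within $3\epsilon$ of $\pi_{00}$. Thus
\[
1-6\epsilon\leq\sum\sqrt{\pi_{01}\pi_{10}}=\sum\sqrt{\pi_{00}\pi_{11}}\leq2\sqrt\epsilon .
\]
The last step splits the sum according to whether $v$ outputs $0$, and applies the Cauchy--Schwarz inequality. The resulting bound fails for $\epsilon\leq1/20$.
\end{IEEEproof}

The second obstruction is a form of the residual function attack.

\begin{lemma}\label{lem:replay}
Consider a $(t,\epsilon)$-solution of~\eqref{eq:test} with $n>t$. Let $j\in\C$ with $|\C|\leq t$, and let $\xi$ denote the input and coins of $j$. Let $\omega$ be the first-round messages from $j$ to a set $A\subseteq\N_j$ with $|A|\leq t$. Suppose that the output of some agent is $\Phi(\xi,Y)$, where
\begin{enumerate}
\item $Y$ is determined by the view of $\C$, and
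\item $Y$ is a function of $\omega$ and of the inputs and coins of the agents other than $j$.
\end{enumerate}
Then $\epsilon\geq1/5$.
\end{lemma}

\begin{IEEEproof}
The messages $\omega$ are a function of $\xi$. Let $\mu_0,\mu_1$ be their distributions for $\theta_j=0,1$. If all other inputs are zero, the minimizer is $0$ in both cases. Privacy against $A$ then shows that $\mu_0$ and $\mu_1$ are within $\epsilon$.

Pick $i\notin\C$. Run the protocol with $\theta_i=\beta\in\{0,1\}$ and all other inputs zero. The minimizer is $0$ for both values of $\beta$. The coalition draws $\xi'$ from the distribution of $\xi$ given $\theta_j=1$ and the actual value of $\omega$, choosing arbitrarily if $\mu_1(\omega)=0$. It then computes $\Phi(\xi',Y)$.

If $\omega$ had distribution $\mu_1$ instead of $\mu_0$, then by condition 2 the pair $(\xi',Y)$ would be distributed as in a true execution with $\theta_j=1$ and $\theta_i=\beta$. The minimizer of that instance is $\beta$. So the coalition obtains $\beta$ with probability at least $1-2\epsilon$. Its views for $\beta=0$ and $\beta=1$ are then at distance at least $1-4\epsilon$, and privacy gives $1-4\epsilon\leq\epsilon$.
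\end{IEEEproof}

For the one-round protocol we need one more known result.

\begin{fact}[\cite{shuffle}]\label{fact:are}
Let $g(z,z')$ be a function on a product of two finite sets, and let $\eta>0$. There are randomized maps $E,E'$ into a finite abelian group, using independent coins, with the following properties. The value $g(z,z')$ can be decoded from $E(z)+E'(z')$ with error probability at most $\eta$. The distribution of this sum is within $\eta$ of one that depends only on $g(z,z')$.
\end{fact}

\noindent\textbf{\emph{Proof of Theorem~\ref{thm:local}.}}
\emph{Part (a).} A two-phase protocol becomes an ordinary one by flooding the published strings, so it suffices to treat ordinary protocols. If $n\leq2t$, apply Lemma~\ref{lem:cut} to a partition into two nonempty sets of size at most $t$. Otherwise $\G$ has a vertex cut $\C$ of size at most $t$. Take $i$ and $j$ in different components of $\G-\C$, and separate the component of $j$ from all other agents. The coalition $\C$ sees every message between the parts, so Lemma~\ref{lem:cut} applies again.

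\emph{Part (b).} Let $|\N_j|\leq2t-1$. Choose $A\subseteq\N_j$ with $|A|\leq t$ and $|\N_j\setminus A|\leq t-1$, and put $\C=\{j\}\cup(\N_j\setminus A)$. Suppose that there is at most one local round. Let $Y$ consist of the inputs and coins of $\C\setminus\{j\}$, the messages from $\H$ to $\C$, and the strings published by $\H$. These depend on $\xi$ only through $\omega$. From $\xi$ and $Y$ one can compute the strings published by $\C$, and hence the output of $j$. Lemma~\ref{lem:replay} gives $\epsilon\geq1/5$.

\emph{Part (c).} With zero local rounds, Lemma~\ref{lem:replay} applies to $\C=\{j\}$ and $A=\emptyset$, with $Y$ the strings published by the other agents. It remains to construct the one-round protocol.

Write $Q(y)=\sum_iQ_i(y_i)+\sum_{i<j}B_{ij}(y_i,y_j)$, with each $B_{ij}$ bilinear. For every $i$, fix a committee of $2t+1$ agents in $\N_i\cup\{i\}$. For every pair $i<j$, number both committees by $l=1,\ldots,2t+1$, so that a common member has the same number in both.

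In the local round, and for each such pair, agents $i$ and $j$ draw fresh uniform polynomials $\psi,\psi'$ of degree at most $t$ with constant terms $y_i,y_j$. They send $\psi(a_l)$ and $\psi'(a_l)$ to member $l$ of their respective committees. For suitable interpolation weights $\lambda_l'$,
\[
B_{ij}(y_i,y_j)=\sum_{l=1}^{2t+1}\lambda_l'B_{ij}(\psi(a_l),\psi'(a_l)).
\]
Call $(i,j,l)$ a \emph{task}. Its two members draw independent uniform pads $\zeta,\zeta'\in\K^q$. They apply the maps of Fact~\ref{fact:are} to the arguments $(\psi(a_l),\zeta)$ and $(\psi'(a_l),\zeta')$, for the function with value
\[
\lambda_l'B_{ij}(\psi(a_l),\psi'(a_l))+\zeta+\zeta' .
\]
A common member plays both roles with independent coins.

Each agent $w$ forms a vector with one slot per task, holding the sum of its encodings for that task, or zero if it has none. A final slot holds $Q_w(y_w)$ minus all its pads. It publishes this vector plus a zero-sum mask generated in the same local round. The task values and the final slots add up to $Q(y)$. If there are $J$ tasks, the sum of the published vectors therefore yields $Q(y)$ except with probability $J\eta$.

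For privacy, Lemma~\ref{lem:mask} reduces the honest publications to the sum of the honest unmasked vectors. Call a task \emph{exposed} if it has a corrupted member, and give the adversary both of its arguments. This includes every share that $\C$ receives. Each corrupted agent has at most one number for a given pair $i<j$. So at most $t$ values of each honest polynomial are exposed, and the exposed data have a distribution independent of the honest $y_i$. The honest encodings for exposed tasks can be sampled from these data.

For the other tasks, replace each slot by a sample that depends only on the task value. This changes the view by at most $J\eta$. The pads make these task values uniform and independent, given the exposed data. The sum of the honest final slots is then determined by $Q(y)$, the task values and the corrupted final slots. The view is thus within $J\eta$ of one sampled from $(h_i,\rho_i)_{i\in\C}$ and $Q(y)$. Fact~\ref{fact:abt} with $\eta=\epsilon/(2J)$ completes the proof. \hfill$\blacksquare$

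\section{Proof of Theorem~\ref{thm:total}}

For a fixed agent $v$, call $\ell(w)=\dist(w,v)$ the \emph{level} of $w$. Time $s$ means the end of round $s$, and time $0$ is the start.

\emph{Part (a).} Run phase 1 of Algorithm~\ref{alg}, then flood all pairs $(M_i,\widetilde L_i)$ for $D$ rounds.

\emph{Part (b).} The saving comes from witnessing announcements while they travel. The agents compute $y$ once. For each receiver $v$ they run, in parallel and with fresh coins, the following copy of the protocol.

Masks are generated only on the edges of $\G_{v,T}$. Call an agent \emph{early} if it has level $T$, or if it has level $T-2$ and no neighbor on its own level. No two early agents are adjacent in $\G_{v,T}$. On every edge of this graph at an early agent $i$, the other endpoint $j$ fixes $r_{ji}=0$ for both masks. An early agent thus knows its masks and its announcement at time $\sigma_i=0$. Every other agent knows them at time $\sigma_i=1$. In all cases $\sigma_i+\ell(i)\leq T$.

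Each announcement is flooded from time $\sigma_i$. Agent $w$ waits until time $T-\ell(w)$ and witnesses every announcement that it knows by then. It then sends its masked table to $v$ along a shortest path. All announcements and masked tables reach $v$ by time $T$, and $v$ decodes by~\eqref{eq:dec}.

Agent $w$ witnesses $M_i$ exactly when
\begin{equation}
\sigma_i+\dist(i,w)+\ell(w)\leq T. \label{eq:ell}
\end{equation}
In particular, the $\ell(i)+1$ agents on a shortest path from $i$ to $v$ are witnesses. We check that there are always at least $t+1$ witnesses.
\begin{itemize}
\item If $\ell(i)\geq T-1$, the path supplies at least $T\geq t+1$.
\item If $\ell(i)=T-2$ and $i$ is not early, the path supplies $T-1$. A neighbor on the same level satisfies~\eqref{eq:ell} and supplies one more.
\item If $\ell(i)=T-2$ and $i$ is early, or if $\ell(i)\leq T-3$, then every neighbor of $i$ satisfies~\eqref{eq:ell}. There are at least $t+1$ neighbors.
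\end{itemize}
So for $|\C|\leq t$ every announcement has an honest witness. The honest agents are connected in $\G_{v,T}$ by assumption, and $t\leq\tau$. Lemma~\ref{lem:wit} therefore applies to each copy. The copies are independent given $y$, so their joint view can be sampled from $(y_i)_{i\in\C}$ and $Q(y)$. Fact~\ref{fact:abt} gives perfect privacy.

\emph{Part (c).} In a $T$-round protocol, call a message sent to $w$ in round $s$ \emph{relevant} if $s+\ell(w)\leq T$. All messages to $v$ are relevant. If $u$ sends a relevant message to $w$ in round $s$, then $s-1+\ell(u)\leq s+\ell(w)\leq T$, so all messages that $u$ received earlier are relevant.

The relevant messages thus form a protocol of their own. It gives $v$ the same output, and its views are parts of the original views. No message to an agent of level $T$ is relevant, so this protocol runs on $\G_{v,T}$. Since $n\geq t+2$, that graph has a vertex cut of size at most $t$. Lemma~\ref{lem:cut} applies as in the proof of Theorem~\ref{thm:local}(a).

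\emph{Part (d).} Take a path $v_0,v_1,\ldots,v_D$ and disjoint cliques $W_1,\ldots,W_D$, each of size $t$. Add all edges
\begin{itemize}
\item between $W_k$ and $W_{k+1}$, for $1\leq k<D$;
\item between $v_k$ and $W_{k+1}$, for $0\leq k<D$;
\item between $v_D$ and $W_D$.
\end{itemize}
There are $n=D+1+Dt>2t$ agents. With $v=v_0$, level $k\geq1$ is $\{v_k\}\cup W_k$.

The diameter is $D$. Indeed, $\dist(v_0,v_D)=D$, and any two path agents are within distance $D$. Any two clique agents are within distance $D-1$, and each path agent is adjacent to a clique agent.

The graph is $(t+1)$-connected. To see this, delete at most $t$ agents. If every clique keeps a member, the surviving clique agents are connected and every surviving path agent is adjacent to one of them. Otherwise exactly one whole clique was deleted. The path is then intact, and every other clique is attached to it.

In $\G_{v_0,D}$ the agent $v_D$ has only one neighbor. By part (c), at least $D+1$ rounds are needed.

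Now let $t>D$, and consider a protocol with $T=D+1$ rounds. We apply Lemma~\ref{lem:replay} with
\[
\C=\{v_0,\ldots,v_D\},\qquad j=v_D,\qquad A=W_D.
\]
Both sets have size at most $t$. Define relevance with respect to $v_0$. Let $Y$ consist of the inputs and coins of $\C\setminus\{j\}$ and the relevant messages from $\H$ to $\C$. Then $Y$ is known to $\C$, and $\xi$ and $Y$ determine the output of $v_0$.

It remains to verify condition 2 of the lemma. Compare two executions that differ only in $\xi$ and have the same $\omega$. First consider a relevant message from $v_k$ to an honest agent, sent in round $s$.
\begin{itemize}
\item If $k=D$, the recipient has level $D$, so $s=1$ and the message is part of $\omega$.
\item If $k<D$, the recipient has level $k+1$, so $s\leq D-k$. The message is fixed at time $s-1<D-k=\dist(v_D,v_k)$, and cannot depend on $\xi$.
\end{itemize}
So all relevant messages from $\C$ to $\H$ agree in the two executions. By induction on the round, so do all relevant messages sent by honest agents. Hence $Y$ agrees, and Lemma~\ref{lem:replay} gives $\epsilon\geq1/5$. \hfill$\blacksquare$

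\section{Examples}

Table~\ref{tab} evaluates Theorems~\ref{thm:local} and~\ref{thm:total} on familiar networks. The even ring, the hypercube and the even torus are bipartite, so they attain the non-private latency $D$. They do so at the largest $t$ that their connectivity allows. For the odd ring and the Petersen graph, $\G_{v,D}$ is a tree, which forces one extra round.

\begin{table}[h]
\centering
\caption{Optimal numbers of rounds. ``Local'' refers to two-phase protocols with arbitrarily small error. ``Total'' refers to arbitrary protocols and is attained with $\epsilon=0$.}
\label{tab}
\begin{tabular}{lcccc}
\hline
Network & $t$ & $D$ & Local & Total\\
\hline
Ring, $n=2k$, $k\geq2$ & $1$ & $k$ & $1$ & $k$\\
Ring, $n=2k+1$, $k\geq2$ & $1$ & $k$ & $1$ & $k+1$\\
Hypercube, dimension $k\geq3$ & $k-1$ & $k$ & $2$ & $k$\\
Torus $2k\times2k$, $k\geq2$ & $3$ & $2k$ & $2$ & $2k$\\
Petersen graph & $2$ & $2$ & $2$ & $3$\\
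\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

For finite cost classes and a passive adversary, local obfuscation followed by a non-private solver attains perfect privacy whenever general secure computation does, namely when $n>2t$ and the network is $(t+1)$-connected. It takes one more local round than \textsf{FS}, and this round is unavoidable when some agent has fewer than $2t$ neighbors. If witnessing is overlapped with the flow of messages, the total delay due to privacy is at most one round for $t\leq D$, and never more than two.

Two cases are left open. We do not know whether the one-round protocol of Theorem~\ref{thm:local}(c) can always be made perfect. For $t\geq D$ we have found the worst-case latency, but not the optimum on each individual network. Reducing the message length is a separate problem, and is the main obstacle to using these protocols for large instances.

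\end{document}
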